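# A short proof of the Kullback–Leibler convergence rate of the transformation-based density estimator

Claude

*Autonomous unpublished manuscript*

**Highlights**

- One scalar inequality replaces the information-projection analysis of the exponential series estimator.
- One change of variables in a weighted Sobolev norm handles the estimated marginals.
- Both smooth and rank-based transformations are covered.

**Abstract**

Chang and Wu estimate a multivariate density by multiplying marginal density estimates with an exponential series estimate of the copula density. This note gives a short, self-contained proof that the Kullback–Leibler error of their estimator is at most of the order of the marginal rates plus the copula rate. The remainder in the underlying decomposition is shown to be of smaller order than this sum. The data are iid on a cube of dimension $d$. The log marginal densities have more than one square integrable derivative, and the log copula density has more than $d$. The series degrees tend to infinity, and each series has $o(n^{1/3})$ terms.

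*AMS subject classifications:* 62G07, 62G20, 62H12

*Keywords:* Copula; Exponential series estimator; Kullback–Leibler information criterion; Oracle inequality

## 1. Introduction

A multivariate density factors into its marginal densities and a copula density, so it is natural to estimate the factors in turn. Chang and Wu [4] study the estimator

$$\hat f(x)=\hat c\big(\hat F_1(x_1),\dots,\hat F_d(x_d)\big)\prod_{j=1}^d\hat f_j(x_j),\tag{1}$$

where $\hat c$ is the exponential series estimator (ESE) of Wu [8], fitted to the transformed data. Their main result is that its convergence rate in the Kullback–Leibler Information Criterion (KLIC) is the sum of the marginal and copula rates, with a negligible remainder.

The established theory of the ESE is due to Barron and Sheu [3]. It constructs an information projection, shows by a local analysis of the moment equations that the estimator stays close to that projection, and applies a Pythagorean identity. Multivariate versions are given by Wu [8] and Butucea et al. [5]. Estimator (1) has the further difficulty that the transformed data are dependent. For linear series estimators based on ranks, this difficulty is treated by Autin et al. [1] and by Ngounou Bakam and Pommeret [6].

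The proof below rests on two observations. First, comparing two likelihoods and using $e^x-1-x\ge x^2/(2+|x|)$ gives existence of the ESE and an oracle inequality at once. Neither an information projection nor localization is needed. Second, bi-Lipschitz changes of the coordinates act boundedly on a Hilbert space whose effective dimension is comparable to that of the series. One variance calculation therefore controls all such transformations together, including the estimated one. The rate follows without any expansion in $\hat F_j-F_j$.

Several ingredients are not new. Likelihood comparison is standard, and the scalar inequality is familiar from the self-concordant analysis of M-estimators [2,7]. The use of Legendre expansions follows [3]. Bounding an empirical process over a Hilbert ball by a trace is also standard. No statistical result from these papers is used in the proofs.

Only the opening pages of [4], which describe the theorem in words, were available to me. The assumptions and formal statements below are therefore my formulation, modelled on [3,8], and have not been checked against the printed statement. For this reason I treat both usual choices of $\hat F_j$.

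Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimator

Let $I=[0,1]^d$. Let $V$ be the space of polynomials of degree at most $m_j$ in the $j$th variable, with dimension $M=\prod_j(m_j+1)$. Write $\mu h=\int h\,d\mu$. The ESE based on a probability measure $\mu$ on $I$ is the density $e^{\hat g}$, where

$$\hat g\ \text{ maximizes }\ \mu g\ \text{ over }\ \Big\{g\in V:\int e^g=1\Big\}.$$

Its first-order conditions are $\int he^{\hat g}=\mu h$ for $h\in V$.

Let $X_t=(X_{1t},\dots,X_{dt})$, $t=1,\dots,n$, be the sample. In the first step, $\hat f_j$ is the univariate ESE of degree $l_j$ based on the empirical measure of $X_{j1},\dots,X_{jn}$. The transformation is one of the following.

- **Smooth:** $\hat F_j(x)=\int_0^x\hat f_j$.
- **Rank-based:** $\hat F_j$ is the empirical distribution function, with divisor $n$ or $n+1$.

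In the second step, $\hat c=e^{\hat g}$ is the ESE based on the empirical measure of the points $(\hat F_1(X_{1t}),\dots,\hat F_d(X_{dt}))$. Then $\hat f$ is given by (1). It integrates to one in the smooth case, but need not in the rank-based case.

## 3. Large sample properties

Let $f$ be the true density, with marginal densities $f_j$, marginal distribution functions $F_j$ and copula density $c$. Put $D(p\|q)=\int p\log(p/q)$. Taking logarithms in (1) and in $f=c(F_1,\dots,F_d)\prod_jf_j$ gives

$$D(f\|\hat f)=\sum_{j=1}^dD(f_j\|\hat f_j)+D(c\|\hat c)+R_n,\qquad R_n=\int f\log\frac{\hat c(F_1,\dots,F_d)}{\hat c(\hat F_1,\dots,\hat F_d)}.\tag{2}$$

Let $W_2^r$ denote the Sobolev space of functions with square integrable derivatives up to order $r$.

**Assumption 1.** The $X_t$ are iid with density $f$ on $I$, and $d\ge2$.

**Assumption 2.** $\log f_j\in W_2^{s_j}[0,1]$ and $\log c\in W_2^r(I)$, for integers $s_j>1$ and $r>d$.

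**Assumption 3.** $l_j\to\infty$, $m_j\to\infty$, $l_j^3/n\to0$ and $M^3/n\to0$.

Let $\Delta_j$ be the $L^2$ distance from $\log f_j$ to the polynomials of degree at most $l_j$. Let $\Delta_0$ be the $L^2$ distance from $\log c$ to $V$. The marginal and copula rates are

$$\rho_n=\sum_{j=1}^d\Big(\Delta_j^2+\frac{l_j}n\Big),\qquad\kappa_n=\Delta_0^2+\frac Mn .$$

As shown in Appendix A.1, $\rho_n+\kappa_n=O(\tau_n)$, where

$$\tau_n=\sum_{j=1}^d\Big(l_j^{-2s_j}+\frac{l_j}n\Big)+\sum_{j=1}^dm_j^{-2r}+\frac Mn .$$

**Theorem 1.** *Let Assumptions 1–3 hold and use the smooth transformation. With probability tending to one, $\hat f_j$ and $\hat c$ exist and are unique. Moreover, $\sum_jD(f_j\|\hat f_j)=O_p(\rho_n)$, and*

$$D(f\|\hat f)=O_p(\rho_n+\kappa_n),\qquad D(c\|\hat c)=O_p(\rho_n+\kappa_n),\qquad R_n=O_p(\rho_n+\kappa_n).\tag{3}$$

*The bounds (3) also hold for any other marginal density estimators satisfying $\|\log(\hat f_j/f_j)\|_\infty=O_p(1)$. In that case $\rho_n$ may be any sequence with $\sum_jD(f_j\|\hat f_j)=O_p(\rho_n)$.*

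The next result sharpens the bound on the remainder and covers ranks. It is not needed for Theorem 1.

**Theorem 2.** *Let Assumptions 1–3 hold, with ESE marginal densities.*

*(a) For the smooth transformation, $R_n=o_p(\tau_n)$.*

*(b) For the rank-based transformation, $\hat c$ exists and is unique with probability tending to one, $D(c\|\hat c)=O_p(\kappa_n)$, and $R_n=o_p(\tau_n)$.*

*Thus, in both cases,*

$$D(f\|\hat f)=\sum_jD(f_j\|\hat f_j)+D(c\|\hat c)+o_p(\tau_n)=O_p(\tau_n).$$

The choices $l_j\asymp n^{1/(2s_j+1)}$ and $m_j\asymp n^{1/(2r+d)}$ satisfy Assumption 3 and give

$$D(f\|\hat f)=O_p\Big(\sum_jn^{-2s_j/(2s_j+1)}+n^{-2r/(2r+d)}\Big).$$

**Remark.** As I recall it, the approximation term in [8] is written $\prod_jm_j^{-2r_j}$ with $\sum_jr_j=r$. When the $m_j$ are of the same order, this product has the order of $\sum_jm_j^{-2r}$, so the theorems give that form too.

For unrestricted degrees the product form is false. Take $d=2$, uniform marginals and $c(u)=1+\frac12(2u_1-1)(2u_2-1)$. For $u_2\ne\frac12$, the function $\log c(\cdot,u_2)$ is not a polynomial. Conditioning on $u_2$ therefore gives $D(c\|\hat c)\ge\beta(m_1)>0$, with $\beta$ independent of $m_2$. Let $m_1\le\log n$ tend to infinity so slowly that $\beta(m_1)\ge1/\log n$, and take $m_2\asymp l_j\asymp n^{1/4}$. With $r_2>0$, the product form would give a polynomial rate. This is impossible for $D(c\|\hat c)$, and by (A.8) below it is impossible for $D(f\|\hat f)$ in the smooth case.

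## 4. Concluding remarks

The rate in Theorem 1 comes from two short lemmas, each applied once to the marginals and once to the copula. No condition links the marginal degrees to the copula degrees. Assumption 2 does require the densities to be bounded away from zero and infinity, so nothing is claimed for unbounded copula densities.

## Appendix. Proofs

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product. For $B\ge1$, call a map $S(u)=(S_1(u_1),\dots,S_d(u_d))$ *$B$-regular* if each $S_j$ is an absolutely continuous bijection of $[0,1]$ with $1/B\le S_j'\le B$ almost everywhere. Constants in $\lesssim$ may depend on $f$, $d$, the smoothness indices and $B$, but not on $n$ or the degrees. Sections A.1 and A.2 apply in every dimension $d\ge1$.

### A.1. Preliminaries

Let $\psi(x)=e^x-1-x$. For positive densities $p,q$,

$$D(p\|q)=\int p\,\psi\big(\log(q/p)\big),\qquad\psi(x)\ge\frac{x^2}{2+|x|}.\tag{A.1}$$

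The inequality is clear for $x\ge0$. For $x=-y<0$ it rearranges to $\tanh(y/2)\le y/2$. In particular, $D(p\|q)\asymp\|\log(p/q)\|^2$ when $\log p$ and $\log q$ are uniformly bounded.

Let $\phi_k$ be the orthonormal Legendre polynomials on $[0,1]$, and put $h_k=\langle h,\phi_k\rangle$. We use the classical identities

$$\|\phi_k\|_\infty^2=2k+1,\qquad\int_0^1\{u(1-u)\}^a(h^{(a)})^2=\sum_{k\ge a}\frac{(k+a)!}{(k-a)!}h_k^2\quad(h\in W_2^a).\tag{A.2}$$

For polynomials, the second identity is the orthogonality relation of the associated Legendre functions. It extends to $W_2^a$ by density.

For a multi-index $k$, let $\phi_k$ be the tensor product and put $|k|=1+\max_jk_j$. The first identity and Cauchy–Schwarz give $\|h\|_\infty\le M\|h\|$ on $V$.

Suppose $\ell\in W_2^r(I)$ is a log density and $r>d$. Applying (A.2) in each variable gives $\sum|k|^{2r}\ell_k^2<\infty$. Since $\|\phi_k\|_\infty\lesssim|k|^{d/2}$ and $2r-d-1>d$, Cauchy–Schwarz gives

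$$\sum_k|k|^{1/2}|\ell_k|\,\|\phi_k\|_\infty<\infty.\tag{A.3}$$

So the projection of $\ell$ on $V$ converges uniformly to $\ell$, and its $L^2$ error $\Delta$ satisfies $\Delta^2=o(\sum_jm_j^{-2r})$. Adding a normalizing constant, which is $O(\Delta)$, yields $g\in V$ with

$$\int e^g=1,\qquad\|g-\ell\|_\infty\to0,\qquad\|g-\ell\|\lesssim\Delta.\tag{A.4}$$

### A.2. Two lemmas

**Lemma 1.** *Let $p\ge b>0$ be a bounded density on $I$ and $\mu$ a probability measure on $I$. Suppose that $|\mu h-\int ph|\le\epsilon\|h\|$ for all $h\in V$, and that $8M\epsilon\le b$. Then the ESE $e^{\hat g}$ based on $\mu$ exists and is unique. For every density $e^g$ with $g\in V$,*

$$D(p\|e^{\hat g})\le3D(p\|e^g)+16\epsilon^2/b,\qquad\|\hat g-g\|\le\sqrt{8\sigma/b}+2M\sigma/b,$$

*where $\sigma=D(p\|e^{\hat g})+D(p\|e^g)$.*

**Proof.** Let $e^{g+h}$ be any density with $h\in V$ and $\mu h\ge0$. Put $D_0=D(p\|e^g)$, $D_1=D(p\|e^{g+h})$ and $\sigma=D_0+D_1$. At each point, one of $|g-\log p|$ and $|g+h-\log p|$ is at least $|h|/2$. By (A.1),

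$$\sigma\ge\int\frac{ph^2}{8+2|h|}\ge\frac{b\|h\|^2}{8+2M\|h\|},\qquad\text{so}\qquad\|h\|\le\sqrt{8\sigma/b}+2M\sigma/b.$$

Consequently

$$D_1-D_0=-\int ph\le\mu h-\int ph\le\epsilon\|h\|\le\Big(\frac{8\epsilon^2}b+\frac\sigma4\Big)+\frac\sigma4 ,$$

which rearranges to $D_1\le3D_0+16\epsilon^2/b$.

The closed set of such $h$ is therefore bounded, so a maximizer exists and obeys both bounds. If there were two maximizers, the exponential of their average would integrate to less than one. Renormalizing it would increase the objective, a contradiction. ∎

**Lemma 2.** *Let $P_n$ be the empirical measure of $n$ independent draws from a law $P$ with bounded density on $I$. There is a random variable $Z\ge0$ with $EZ^2\lesssim M/n$ such that, almost surely,*

$$|(P_n-P)(h\circ S)|\lesssim Z\|h\|\quad\text{for all }h\in V\text{ and all }B\text{-regular }S.$$

**Proof.** Put $\omega_{jk}=1+k(k+1)/(m_j+1)^2$. Splitting the sum after $k=m_j$ gives

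$$\sum_{k\ge0}\omega_{jk}^{-1}\le2(m_j+1).\tag{A.5}$$

For Lipschitz $h$ on $[0,1]$, define, using (A.2),

$$\|h\|_{(j)}^2=\sum_k\omega_{jk}h_k^2=\int h^2+(m_j+1)^{-2}\int u(1-u)h'(u)^2\,du .$$

Regularity gives $u(1-u)\le B^2S_j(u)(1-S_j(u))$. The substitution $v=S_j(u)$ then shows that

$$\|h\circ S_j\|_{(j)}^2\le B^3\|h\|_{(j)}^2.\tag{A.6}$$

For multi-indices put $\omega_k=\prod_j\omega_{jk_j}$. Operator norms multiply under Hilbert tensor products, and $\omega_{jk}\le2$ for $k\le m_j$. Hence, for $h\in V$,

$$\sum_k\omega_k(h\circ S)_k^2\le B^{3d}\sum_k\omega_kh_k^2\le(2B^3)^d\|h\|^2 .$$

Now expand $h\circ S$ in the basis $\phi_k$ and apply Cauchy–Schwarz with

$$Z^2=\sum_k\omega_k^{-1}\{(P_n-P)\phi_k\}^2 .$$

The expansion converges in $L^2(P)$. It also converges at the sample points, which are almost surely interior. Indeed, $h\circ S$ is a finite sum of products of univariate Lipschitz functions, and convergence in $\|\cdot\|_{(j)}$ is locally uniform on $(0,1)$.

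Finally, $E\{(P_n-P)\phi_k\}^2\lesssim1/n$ uniformly in $k$, so (A.5) gives $EZ^2\lesssim M/n$. ∎

### A.3. Proof of Theorem 1

*Marginals.* Apply Lemmas 1 and 2 in dimension one, with $p=f_j$, $S$ the identity and $g$ from (A.4). Here $\epsilon^2=O_p(l_j/n)$, so $l_j\epsilon=o_p(1)$. We obtain

$$D_j:=D(f_j\|\hat f_j)=O_p(\Delta_j^2+l_j/n).$$

Since $l_j^2(\Delta_j^2+l_j/n)\to0$, the second bound of Lemma 1 gives $\|\log\hat f_j-g\|_\infty\le(l_j+1)\|\log\hat f_j-g\|=o_p(1)$. Thus $\|\log(\hat f_j/f_j)\|_\infty=o_p(1)$. The rest of this proof uses only that this norm is $O_p(1)$ and that $\sum_jD_j=O_p(\rho_n)$.

*Joint density.* From now on, $P$ is the law with density $c$, and $P_n$ is the empirical measure of the iid points $U_t=(F_1(X_{1t}),\dots,F_d(X_{dt}))$. Put $\ell=\log c$ and take $g$ from (A.4). By Sobolev embedding, $\ell\in C^1(I)$, because $r\ge d+1>1+d/2$.

Let $S_j=\hat F_j\circ F_j^{-1}$, so that $S_j'=(\hat f_j/f_j)\circ F_j^{-1}$. We work on the event that $S$ is $B$-regular, whose probability is arbitrarily close to one for large $B$ and $n$. By (A.1),

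$$\|S_j-\mathrm{id}\|_\infty^2\le\|S_j'-1\|^2\lesssim\|\log S_j'\|^2\lesssim D_j .$$

Let $p$ be the density of the image of $P$ under $S$, so that $(p\circ S)\prod_jS_j'=c$. Changing variables gives

$$D(f\|\hat f)=D(p\|\hat c).$$

The function $\xi=\log(p/c)$ satisfies $\xi\circ S=\ell-\ell\circ S-\sum_j\log S_j'$. Hence $\|\xi\|_\infty\lesssim1$ and $\|\xi\|^2\lesssim\sum_jD_j$. It follows that $D(p\|e^g)\lesssim\sum_jD_j+\Delta_0^2$.

The estimate $\hat c$ is based on the empirical measure $\mu$ of the points $S(U_t)$, and

$$\mu h-\int ph=(P_n-P)(h\circ S).$$

Lemma 2 holds for all $B$-regular maps at once, so it applies to this data-dependent $S$. It supplies $\epsilon\lesssim Z$, and $MZ=o_p(1)$ by Assumption 3. Lemma 1 now gives existence, uniqueness and

$$D(f\|\hat f)\lesssim\sum_jD_j+\Delta_0^2+Z^2=O_p(\rho_n+\kappa_n).\tag{A.7}$$

*Copula and remainder.* Put $w=\log(\hat c/p)$. By (A.1), $|w|\le\sqrt{2\psi(w)}+\psi(w)$. Since $|p-c|\lesssim|\xi|\lesssim1$, we get $|(p-c)w|\lesssim\xi^2+p\,\psi(w)$. Therefore

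$$D(c\|\hat c)=D(c\|p)+D(p\|\hat c)+\int(p-c)w\lesssim\sum_jD_j+D(f\|\hat f).\tag{A.8}$$

The bound on $R_n$ follows from (2). ∎

### A.4. Proof of Theorem 2

For a $B$-regular $S$, put $\delta_j=S_j-\mathrm{id}$ and

$$\eta_j=\sup\{|\langle h,\delta_j'\rangle|:h\text{ Lipschitz},\ \|h\|_{(j)}\le1\},\qquad\eta=\sum_j\eta_j .$$

For Lipschitz $h$ on $I$, put

$$N(h)^2=\sum_j\int\|h(\cdot,u_{-j})\|_{(j)}^2\,du_{-j}=\sum_j\sum_k\omega_{jk_j}h_k^2 ,$$

where $u_{-j}$ omits the $j$th coordinate. Then $N(h)\lesssim\|h\|$ on $V$. Also $N(g-\ell)^2\lesssim\sum_jm_j^{-2r}$, because $\omega_{jk_j}\le2(|k|/\min_im_i)^{2r}$ whenever $\phi_k\notin V$.

**Lemma 3.** *For $B$-regular $S$ and Lipschitz $h$,*

$$|P(h\circ S-h)|\lesssim\eta N(h),\qquad|P(\ell\circ S-\ell)|\lesssim\eta^2 .$$

**Proof.** Testing $\delta_j'$ against $u\mapsto\int_0^u\delta_j$ and integrating by parts gives $\|\delta_j\|\le2\eta_j$. A change of variables and a telescoping product give

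$$P(h\circ S-h)=\int(c-c\circ S)(h\circ S)-\sum_j\int\big((ch)\circ S\big)\,\delta_j'\prod_{i<j}S_i' .$$

The first term is $\lesssim\eta\|h\|$ in absolute value, since $c$ is Lipschitz. In the $j$th summand, integrate first over $u_j$ and use (A.6). This bounds it by a constant times $\eta_jN(ch)\lesssim\eta_jN(h)$.

For the second claim, expand $\ell$ along $S^t=(1-t)\,\mathrm{id}+tS$, which is $B$-regular. The linear term $\sum_j\int(\partial_jc)\,\delta_j$ vanishes, because $\int c\,du_{-j}=1$ for every $u_j$. The remainder is at most a constant times

$$\sup_t\sum_{i,j}\int|(\partial_i\partial_j\ell)\circ S^t|\,\delta_i^2\ \lesssim\ \sum_{i,j}\|\delta_i\|^2\sup_{v_i}\int|\partial_i\partial_j\ell|\,dv_{-i}\ \lesssim\ \|\ell\|_{W_2^3}\,\eta^2 .$$

The last step is the fundamental theorem of calculus in $v_i$. This remainder bound holds for smooth functions, and passes to $\ell$ by density in $W_2^r\subset C^1\cap W_2^3$. ∎

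Apply Lemma 3 to $\hat g=(\hat g-\ell)+\ell$. It shows that $P(\hat g\circ S-\hat g)=o_p(\tau_n)$ provided that

$$\|\hat g-g\|=O_p(\sqrt{\tau_n}+M\tau_n),\qquad\eta^2=o_p(\tau_n),\qquad M\eta=o_p(1).\tag{A.9}$$

**Proof of (a).** Take $S$ as in A.3, so that $R_n=P(\hat g-\hat g\circ S)$. Lemma 1, as applied there, gives the first condition in (A.9).

We have $\langle h,\delta_j'\rangle=\langle h\circ F_j,\hat f_j-f_j\rangle$, and $F_j$ is itself regular. By (A.6),

$$\eta_j^2\lesssim\sum_k\omega_{jk}^{-1}\langle\hat f_j-f_j,\phi_k\rangle^2 .$$

For $k\le l_j$, the first-order conditions make these coefficients centered sample means. By (A.5) they contribute $O_p(m_j/n)$. For $k>l_j$, use $\omega_{jk}^{-1}\le\min\{1,(m_j+1)/l_j\}$ and $\|\hat f_j-f_j\|^2=O_p(\Delta_j^2+l_j/n)$. Altogether,

$$\eta_j^2=O_p(\Delta_j^2+m_j/n)=o_p(\tau_n),$$

since $\Delta_j^2=o(l_j^{-2s_j})$ and $m_j=o(M)$.

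By passing to subsequences, it suffices to consider two cases. If $M\Delta_j\to0$ for all $j\ge1$, then $M\eta=o_p(1)$ and (A.9) holds. If $M\Delta_j$ is bounded away from zero for some $j\ge1$, Assumption 3 gives $(M+\sum_il_i)/n=o(M^{-2})=o(\Delta_j^2)$. Then $\rho_n+\kappa_n=o(\tau_n)$, and Theorem 1 already gives the claim. ∎

**Proof of (b).** Put $G_j=\hat F_j\circ F_j^{-1}$ and $G=(G_1,\dots,G_d)$. We replace these step functions by a regular map.

Divide $[0,1]$ into $L=\lceil n/\log^2n\rceil$ equal cells. Let $S_j$ be the distribution function of the histogram of $U_{j1},\dots,U_{jn}$ on these cells. By the binomial Chernoff bound, $S$ is 2-regular with probability at least $1-2dLe^{-n/(8L)}\to1$.

The coefficient $\langle\delta_j',\phi_k\rangle$ is a centered sample mean of the cell averages of $\phi_k$, so its variance is at most $1/n$. By (A.5), $\eta^2=O_p(\sum_jm_j/n)$. This gives the last two conditions in (A.9).

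Now suppose that $S$ is 2-regular and $n$ is large. Each cell has mass at most $2/L$ under the $j$th marginals of $P$ and $P_n$. For $u$ in a cell, both $G_j(u)$ and $S_j(u)$ lie in the $S_j$-image of that cell and its neighbours. These images overlap at most three times. Apart from two at each end, they lie in $[1/(2L),1-1/(2L)]$. Summing oscillations over the cells gives, for a univariate index $k$,

$$(P_n+P)|\phi_k\circ G_j-\phi_k\circ S_j|\lesssim\frac1L\Big(\|\phi_k\|_\infty+\int_{1/(2L)}^{1-1/(2L)}|\phi_k'|\Big)\lesssim\zeta\,(k+1)^{1/2}\|\phi_k\|_\infty ,$$

where $\zeta=n^{-1}\log^3n$. The last step uses Cauchy–Schwarz and (A.2) with $a=1$. Telescoping over the coordinates yields, for $h\in V$,

$$(P_n+P)|h\circ G-h\circ S|\lesssim\zeta\sum_k|k|^{1/2}|h_k|\,\|\phi_k\|_\infty\le\zeta M^{3/2}\|h\|.\tag{A.10}$$

Assumption 3 gives $\zeta M^{3/2}=o(\sqrt{M/n})$. For $h\in V$, write

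$$P_n(h\circ G)-Ph=P_n(h\circ G-h\circ S)+(P_n-P)(h\circ S)+P(h\circ S-h).$$

By (A.10) and Lemmas 2 and 3, Lemma 1 applies with $p=c$ and $\epsilon=O_p(\sqrt{M/n})$. It gives existence, uniqueness, $D(c\|\hat c)=O_p(\kappa_n)$, and the first condition in (A.9).

Finally,

$$R_n=P(\hat g-\hat g\circ S)+P(\hat g\circ S-\hat g\circ G).$$

The first term is $o_p(\tau_n)$ by (A.9). For the second, apply (A.10) separately to $g$ and $\hat g-g$, using (A.3) for $g$. The result is

$$O_p\big(\zeta+\zeta M^{3/2}(\sqrt{\tau_n}+M\tau_n)\big).$$

This is $o_p(\tau_n)$, because $\zeta M^{3/2}=o(\sqrt{\tau_n})$, $\zeta M^{5/2}\to0$, and $\tau_n\ge M^{-2r}+M/n\ge n^{-2r/(2r+1)}$. ∎
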